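\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.75cm,bottom=2.5cm,left=2.3cm,right=2.3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Optimal Planar Domains with Holes for the First Normalized Steklov Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for every number of holes, the product of the perimeter and the first nontrivial Steklov eigenvalue attains its maximum among planar domains bounded by rectifiable Jordan curves. There are maximizers whose boundary is smooth outside a compact set of zero length. On the other hand, every maximizer other than a disk, global or local, has a singular set of Hausdorff dimension one. In particular, the disk is the only Lipschitz planar domain that is a local maximizer. Existence rests on an exact realization theorem: every compact surface of genus zero with boundary has the Steklov spectrum of a planar domain.
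\end{abstract}

\section{Introduction}

The first two questions about an extremal eigenvalue problem are whether an optimal domain exists and how regular it is. In the classical examples both are answered by the ball. At fixed volume it minimizes the first Dirichlet eigenvalue, by the theorem of Faber and Krahn, and it maximizes the first nontrivial Neumann eigenvalue, by the theorem of Szeg\H{o} and Weinberger (see \cite{Henrot}). When the admissible domains are required to have holes, the ball is no longer available and the answers can be quite different.

We study these questions for the \textit{Steklov} problem
\[
\Delta u=0\ \text{ in }\Omega,\qquad \partial_n u=\lambda u\ \text{ on }\partial\Omega,
\]
with fixed perimeter. Let $\A_b$ be the class of bounded planar domains whose boundary consists of $b$ disjoint rectifiable Jordan curves. For $\Omega\in\A_b$ the eigenvalues are defined by
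\begin{equation}\label{minmax}
\lambda_k(\Omega)=\inf_{Y}\ \sup_{0\ne u\in Y}\frac{\En(u)}{\int_{\partial\Omega}u^2\,ds},\qquad \En(u)=\int_\Omega|\nabla u|^2dx,
\end{equation}
where $Y$ runs over the $(k+1)$-dimensional subspaces of $H^1(\Omega)\cap C(\overline\Omega)$. The functional to be maximized is
\[
J(\Omega)=\lambda_1(\Omega)\,|\partial\Omega|.
\]

Weinstock \cite{Weinstock} proved that $J\le2\pi=J(\D)$ for simply connected domains. Holes improve on this value. Among the annuli $\Lambda_\epsilon=\{\epsilon<|z|<1\}$ the largest value of $J$ is about $6.8064$, taken at $\epsilon_0\approx0.1467$, and Girouard and Polterovich \cite{GP} expected this annulus to be the best doubly connected planar domain. Rodriguez Qui\~nones \cite{RQ} asked whether a maximizer exists in this class. Using the shape derivatives of \cite{DKL}, he showed that $\Lambda_{\epsilon_0}$ is a critical domain, and he left its second variation open. Ftouhi \cite{Ftouhi} proved that, among domains bounded by two circles of given radii, the concentric one is the best.

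Oscillating boundaries do much better than circles. Let $\Sigma_b$ be the supremum of $J$ over all smooth Riemannian surfaces of genus zero with $b$ boundary components. Extending the boundary homogenization of Bucur and Nahon \cite{BN}, Karpukhin and Lagac\'e \cite{KL} showed that $\Sigma_b$ is also the supremum over Lipschitz domains in $\A_b$. Fraser and Schoen \cite{FS} had found that $\Sigma_2\approx10.47$, so $\Lambda_{\epsilon_0}$ is not a global maximizer. As $b\to\infty$ one has $\Sigma_b\to8\pi$ \cite{GKL}.

Among surfaces, $\Sigma_b$ is attained by a free boundary minimal surface in the unit ball \cite{FS,Petrides,KKMS}. For $b\ge2$ this surface is curved, and the planar domains of \cite{KL} approach its eigenvalue through oscillations that disappear in the limit. The existence of a planar maximizer was thus left undecided. It is proved in \cite[Corollary 1.3]{KL} that there is no smooth one for $b=2$, using the rotational symmetry of the critical catenoid. The Lipschitz case is left open in \cite[Remark 1.4]{KL}.

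This paper settles the question for every $b$. We prove the following.
\begin{itemize}
\item \textit{Planar maximizers exist.} The value $\Sigma_b$ is attained in $\A_b$ by infinitely many pairwise non-similar domains, each with a boundary that is smooth outside a compact set of zero length (Theorem \ref{existence}). More generally, the whole Steklov spectrum of any surface of genus zero is realized exactly by such a domain (Theorem \ref{realization}).
\item \textit{Maximizers are necessarily singular.} If a maximizer is not a disk, the set of points near which its boundary is not a graph has Hausdorff dimension one. The same is true of local maximizers with respect to smooth deformations (Theorem \ref{singular}). Hence no Lipschitz domain with holes is even a local maximizer.
\end{itemize}
For $b=2$ we characterize all maximizers and answer the second variation question of \cite{RQ}.

Both statements come from one phenomenon. If $f$ is a conformal map onto a domain with rectifiable boundary, then $\log|f'|$ may differ from the Poisson integral of its boundary values by the Poisson integral of a singular measure. Such \textit{non-Smirnov} domains were discovered by Keldysh and Lavrentiev \cite{KeLa}. The Steklov problem depends only on the conformal type and the boundary values of $|f'|$, so it does not detect this measure. We show that optimality forces the measure to be nonzero. We also show that it can be chosen so as to embed the optimal surface conformally in the plane without changing lengths along its boundary.

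The construction builds on ideas of Duren, Shapiro and Shields \cite{DSS} and Kahane \cite{Kahane}. Non-Smirnov domains have appeared before as solutions of a free boundary problem in \cite{EKS}. For $b=1$, the example of \cite{KeLa} is visibly isospectral to a disk, while Vinokurov \cite{Vin1} has shown that the disk is the only global maximizer whose boundary is locally a graph.

The paper is organized as follows. Section 2 collects the results on conformal maps and weighted eigenvalues that we need. Section 3 contains the second variation argument, the proofs of the main theorems and the case of annular domains. In Section 4 we revisit a numerical experiment of \cite{RQ} and discuss some consequences.

\section{Conformal Maps and Weights}

Let $D$ be a bounded planar domain with smooth boundary. A \textit{weight} is a function $\rho\in L^1(\partial D)$ that is positive almost everywhere. We define $\lambda_k(D,\rho)$ by \eqref{minmax} with $\rho\,ds$ in place of $ds$, and we put $J(D,\rho)=\lambda_1(D,\rho)\int\rho\,ds$. Thus
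\begin{equation}\label{variance}
\frac1{\lambda_1(D,\rho)}=\sup_{u\ \text{nonconstant}}\ \min_{c\in\R}\frac{\int_{\partial D}(u-c)^2\rho\,ds}{\En(u)},
\end{equation}
and $\lambda_1(D,\rho)$ is nonincreasing in $\rho$. We write $d(z)$ for the distance to $\partial D$, $P(z,\zeta)$ for the Poisson kernel of $D$, and $P[\mu]$ for the Poisson integral of a measure on $\partial D$.

Let $\Omega\in\A_b$ have outer boundary curve $\Gamma_0$ and inner curves $\Gamma_1,\dots,\Gamma_{b-1}$. By the theorems of Koebe and Carath\'eodory there are a \textit{circle domain} $D\subset\D$, bounded by disjoint circles $C_0=\partial\D,C_1,\dots,C_{b-1}$, and a homeomorphism $f:\overline D\to\overline\Omega$ which is conformal in $D$ and maps $C_j$ onto $\Gamma_j$.

The boundary behaviour of $f$ reduces to the simply connected case. Suppose that a Jordan domain $G$ on the Riemann sphere coincides with $\Omega$ near a boundary point $f(\zeta)$, and let $F:\D\to G$ be conformal. By Schwarz reflection,
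\begin{equation}\label{localize}
f=F\circ\varphi\ \text{ near }\zeta,\quad\text{with $\varphi$ conformal in a full neighbourhood of $\zeta$.}
\end{equation}
One may take for $G$ the side of $\Gamma_j$ that contains $\Omega$, which is bounded after a M\"obius transformation. The classical theory in the disk (\cite[Chapters 2, 3 and 10]{DurenHp}, \cite[Chapters 6 and 7]{Pom}) then gives the following.

\begin{thm}[Riesz, Privalov, Smirnov]\label{smirnov}
The nontangential limits of $|f'|$ form a weight $\rho$ with $\log\rho\in L^1(\partial D)$, and $f$ carries $\rho\,ds$ to arc length on $\partial\Omega$. Moreover
\begin{equation}\label{factor}
\log|f'|=P[\log\rho\,ds]-P[\mu],
\end{equation}
where $\mu\ge0$ is a singular measure on $\partial D$.
\end{thm}

Since $\En$ is conformally invariant, $\lambda_k(\Omega)=\lambda_k(D,\rho)$ and $J(\Omega)=J(D,\rho)$.

\begin{defn}
The domain $\Omega$ is a \textit{Smirnov domain} if $\mu=0$. A point $p\in\partial\Omega$ is \textit{regular} if, in suitable orthogonal coordinates, $\Omega$ coincides near $p$ with the region above the graph of a continuous function. The remaining boundary points form the compact set $\Sing(\Omega)$.
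\end{defn}

To relate $\mu$ to $\Sing(\Omega)$ we use a result on the distortion of Hausdorff dimension (see also \cite[Chapter 10]{Pom}).

\begin{thm}[Makarov, \cite{Makarov}]\label{makarov}
Let $F$ map $\D$ conformally onto a Jordan domain. If $K\subset\partial\D$ is a Borel set with $\dim K=1$, then $\dim F(K)\ge1$.
\end{thm}

\begin{lemma}\label{dimension}
Suppose that $\rho$ is smooth and positive and that $\mu(C_j)>0$. Then $\Sing(\Omega)\cap\Gamma_j$ has Hausdorff dimension one.
\end{lemma}

\begin{proof}
Let $p=f(\zeta)$ be a regular point. In \eqref{localize} we can take $G=\{|x|<\delta,\ \psi(x)<y<M\}$ with $\psi$ continuous. This domain is convex in the vertical direction. Hence $F$ is close-to-convex and $\arg F'$ is bounded \cite[Section 2.6]{DurenU}. Therefore $\log F'$ belongs to the Hardy space of exponent two, and $\log|F'|$ is the Poisson integral of its boundary values. These values are smooth near $\varphi(\zeta)$. It follows that $\log|f'|$ is continuous up to $\partial D$ near $\zeta$, with values $\log\rho$. By \eqref{factor}, $\mu$ vanishes near $\zeta$. Thus $f(\supp\mu)\subset\Sing(\Omega)$.

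Koebe's estimate $|f''/f'|\le4/d$ and \eqref{factor} give $P[\mu]\le C(1+|\log d|)$. Let $I\subset C_j$ be a short arc, and let $z\in D$ lie on the normal at its midpoint with $d(z)=|I|$. Then $P(z,\cdot)\ge c/|I|$ on $I$, and so
\[
\mu(I)\le C|I|\log(1/|I|).
\]
By the mass distribution principle, $\supp\mu\cap C_j$ has dimension one. Its image has dimension at least one by \eqref{localize} and Theorem \ref{makarov}. Finally, $\dim\Gamma_j=1$ because $\Gamma_j$ is rectifiable.
\end{proof}

\subsection{Maximal weights}

A smooth compact surface of genus zero with boundary is conformally diffeomorphic to a circle domain $D$. Its Steklov eigenvalues are $\lambda_k(D,\rho)$, where $\rho\,ds$ is its boundary length element. Hence $\Sigma_b$ is the supremum of $J(D,\rho)$ over circle domains with $b$ boundary components and smooth positive weights.

\begin{thm}[Fraser--Schoen, Petrides, Karpukhin--Kusner--McGrath--Stern]\label{surfaces}
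For every $b\ge1$ the supremum $\Sigma_b$ is attained by a circle domain with a smooth positive weight. Let $t_*\approx1.1997$ be the positive root of $t\tanh t=1$, and put $\epsilon_*=e^{-2t_*}\approx0.0908$. Then $\Sigma_2=4\pi/t_*$. A smooth positive weight on $\partial\Lambda_\epsilon$ attains this value if and only if $\epsilon=\epsilon_*$ and $|z|\rho(z)$ is constant on $\partial\Lambda_\epsilon$.
\end{thm}

The first assertion is \cite[Corollary 9.3]{KKMS}, which completes the arguments of \cite{FS,Petrides}. The statement for $b=2$ is \cite[Theorem 1.3]{FS}. We also need the regularity of harmonic maps with free boundary.

\begin{thm}[Scheven \cite{Scheven}, Laurain--Petrides \cite{LP}]\label{regularity}
Let $U\in H^1(D,\R^m)$, $m\ge2$, satisfy $|U|=1$ a.e.\ on $\partial D$. Suppose that $\int_D\nabla U\cdot\nabla v\,dx=0$ for every bounded $v\in H^1(D,\R^m)$ with $v\cdot U=0$ a.e.\ on $\partial D$. Then $U\in C^\infty(\overline D)$.
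\end{thm}

Let $\rho$ be a weight with $\lambda=\lambda_1(D,\rho)>0$. Then the trace map $H^1(D)\to L^2(\rho\,ds)$ is bounded. Indeed, for continuous $u$, \eqref{variance} bounds $u-c$ in $L^2(\rho\,ds)$ for some constant $c$. This constant is bounded by $C\|u\|_{H^1}$, as one sees by taking norms in $L^2(\min(\rho,1)\,ds)$. The general case follows by density. By a \textit{first eigenfunction} we mean a function $u\in H^1(D)$ with
\begin{equation}\label{weak}
\int_D\nabla u\cdot\nabla v\,dx=\lambda\int_{\partial D}uv\rho\,ds\qquad\text{for all }v\in H^1(D).
\end{equation}

\begin{corr}\label{eigenmap}
If the components of $U$ are first eigenfunctions and $|U|=1$ a.e.\ on $\partial D$, then $U\in C^\infty(\overline D)$, and $\rho$ is smooth and positive.
\end{corr}

\begin{proof}
Theorem \ref{regularity} applies, after adding a zero component if necessary. Then $2\lambda\rho=\partial_n|U|^2$. This is positive by Hopf's lemma, because $|U|^2$ is subharmonic and nonconstant.
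\end{proof}

The next lemma allows us to work in all of $\A_b$ without assuming that the spectrum is discrete. Results of this type for general maximizing measures are due to Vinokurov \cite{Vin2}. We give a direct proof in our setting.

\begin{lemma}\label{integrable}
Let $D$ be a circle domain with $b$ boundary components. Every weight satisfies $J(D,\rho)\le\Sigma_b$. If equality holds, then $\rho$ is smooth and positive.
\end{lemma}

\begin{proof}
If $\rho$ is bounded, approximate it in $L^2$ by smooth positive weights $\rho_k$. By \eqref{variance}, the Poincar\'e inequality and the trace embedding into $L^4(\partial D)$,
\[
\lambda_1(D,\rho_k)^{-1}\le\lambda_1(D,\rho)^{-1}+C\|\rho_k-\rho\|_{L^2}.
\]
Hence $J(D,\rho)\le\Sigma_b$. The general case follows from $\lambda_1(D,\rho)\le\lambda_1(D,\min(\rho,k))$.

Suppose now that $\int\rho\,ds=1$ and $\lambda=\lambda_1(D,\rho)=\Sigma_b$. The form $Q(u)=\En(u)-\lambda\int u^2\rho\,ds$ is bounded and nonnegative on $X_0=\{u\in H^1(D):\int u\rho\,ds=0\}$. Its null space $E$ in $X_0$ is the space of first eigenfunctions.

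Cheng's nodal argument \cite{Cheng} gives $\dim E\le3$. Otherwise some nonzero $u\in E$ vanishes together with its gradient at an interior point. By the Jordan curve theorem, $u$ then has at least three nodal domains. Let $u_1,u_2$ be its restrictions to two of them, extended by zero. By \eqref{weak}, $Q$ vanishes on their span, so a nonzero combination of them lies in $E$. This combination is harmonic and vanishes on an open set, which is impossible.

Let $\phi\ge0$ be smooth on $\partial D$, and let $t>0$ be small. Since $J(D,\rho+t\phi)\le\lambda$, there is $u_t\in X_0$ with $\int u_t^2\rho\,ds=1$ and
\[
\En(u_t)\le\Big(\frac{\lambda}{1+t\int\phi\,ds}+t^2\Big)\Big(1+t\int\phi u_t^2\,ds\Big).
\]
As $\int\phi u_t^2ds\le C\En(u_t)$, the family $u_t$ is bounded in $H^1(D)$, and
\[
0\le Q(u_t)\le\lambda t\int\phi(u_t^2-1)\,ds+O(t^2).
\]
Let $u$ be a weak limit along a sequence $t\to0$. By lower semicontinuity and the compactness of the unweighted trace,
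\begin{equation}\label{onephi}
u\in E,\qquad\int u^2\rho\,ds\le1,\qquad\int\phi u^2\,ds\ge\int\phi\,ds.
\end{equation}

The set $\mathcal K=\{|U|^2:U\in E^3,\ \int|U|^2\rho\,ds\le1\}$ is compact and convex in $L^2(\partial D)$, being a linear image of the nonnegative symmetric matrices of trace at most one. Suppose that it does not meet $\{w:w\ge1\text{ a.e.}\}$. The Hahn--Banach theorem then gives $\phi\ge0$ with $\max_{w\in\mathcal K}\int\phi w\,ds<\int\phi\,ds$. By approximation $\phi$ may be taken smooth, contradicting \eqref{onephi}. So there is $U\in E^3$ with $|U|\ge1$ on $\partial D$ and $\int|U|^2\rho\,ds\le1$. This forces $|U|=1$ a.e., and Corollary \ref{eigenmap} applies.
\end{proof}

\section{The normalized eigenvalue}

We first derive the optimality conditions for $J$ and show that they force singularities. We then construct the maximizers.

\subsection{Second derivatives of the normalized eigenvalue}

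We say that $\Omega\in\A_b$ has \textit{compact trace} if the trace map $H^1(D)\to L^2(\rho\,ds)$ is compact. This holds for Lipschitz domains, and whenever $\rho$ is bounded. For vector fields $V,W\in C_c^\infty(\R^2,\R^2)$ put
\[
T_t(x)=x+tV(x)+t^2W(x),\qquad\Omega_t=T_t(\Omega).
\]

\begin{defn}\label{localmax}
A domain $\Omega\in\A_b$ with compact trace is a \textit{local maximizer} if, for every $V$ and $W$, one has $J(\Omega_t)\le J(\Omega)$ for all sufficiently small $t>0$.
\end{defn}

The range of $t$ may depend on $V$ and $W$, so this is weaker than local maximality in the $C^\infty$ topology.

Let $\Omega$ have compact trace and put $\lambda=\lambda_1(\Omega)$. We work in the Hilbert space $X=\{u:u\circ f\in H^1(D)\}$ with $\|u\|^2=\En(u)+\int_{\partial\Omega}u^2ds$. Let $E\subset X$ be the first eigenspace, which has finite dimension. The unit tangent $\tau$ and the unit normal $n$ exist almost everywhere on $\partial\Omega$. For a function $\eta$ on $\partial\Omega$, let $\langle\eta\rangle$ be its mean and $\eta^\circ=\eta-\langle\eta\rangle$. Set
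\[
\alpha_V=\tau\cdot\partial_\tau V,\qquad\beta_V=n\cdot\partial_\tau V,\qquad S_V=(\operatorname{div}V)I-\nabla V-\nabla V^{T}.
\]

By a change of variables, $J(\Omega_t)/|\partial\Omega|$ is the first nontrivial eigenvalue of the quotient
\[
\frac{\int_\Omega A_t\nabla u\cdot\nabla u\,dx}{\int_{\partial\Omega}u^2p_t\,ds},\qquad
A_t=\det(\nabla T_t)\,(\nabla T_t^{T}\nabla T_t)^{-1},\qquad p_t=\frac{|\partial_\tau T_t|}{\langle|\partial_\tau T_t|\rangle}.
\]
We have $|\partial_\tau T_t|=1+t\alpha_V+t^2(\alpha_W+\frac12\beta_V^2)+O(t^3)$. Hence, uniformly,
\begin{align*}
A_t&=I+tS_V+t^2(S_W+Z_V)+O(t^3),\\
p_t&=1+t\alpha_V^\circ+t^2\big(\alpha_W^\circ+\tfrac12(\beta_V^2)^\circ-\langle\alpha_V\rangle\alpha_V^\circ\big)+O(t^3),
\end{align*}
where the entries of $Z_V$ are quadratic forms in $\nabla V$. Let $Q_t$ be the numerator of the quotient minus $\lambda$ times its denominator. Then $Q_t=Q_0+tB_V+t^2(B_W+R_V)+O(t^3)$, with
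\begin{align*}
B_V(u,v)&=\int_\Omega S_V\nabla u\cdot\nabla v\,dx-\lambda\int_{\partial\Omega}\alpha_V^\circ\,uv\,ds,\\
R_V(u,v)&=\int_\Omega Z_V\nabla u\cdot\nabla v\,dx-\lambda\int_{\partial\Omega}\big(\tfrac12(\beta_V^2)^\circ-\langle\alpha_V\rangle\alpha_V^\circ\big)uv\,ds.
\end{align*}

Let $E'\subset X$ consist of the functions orthogonal in $L^2(\partial\Omega)$ to $E$ and to the constants. There is $\gamma>0$ with $Q_0(u+w)\ge\gamma\|w\|^2$ for $u\in E$ and $w\in E'$. Let $\delta(V)$ be the norm of $B_V$ as a bilinear form on $E\times X$. If $B_V$ vanishes on $E\times E$, Young's inequality gives, for small $t>0$,
\[
Q_t(u+w)\ge\frac\gamma4\|w\|^2+t^2\Big[(B_W+R_V)(u,u)-\Big(\frac{2\delta(V)^2}{\gamma}+O(t)\Big)\|u\|^2\Big].
\]
The space $E\oplus E'$ has codimension one. By \eqref{minmax}, we conclude that $J(\Omega_t)>J(\Omega)$ for small $t>0$ whenever
\begin{equation}\label{criterion}
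B_V|_{E\times E}=0\qquad\text{and}\qquad(B_W+R_V)(u,u)>\frac{2\delta(V)^2}\gamma\|u\|^2\quad\text{for }0\ne u\in E.
\end{equation}

We now let $V$ oscillate. Only countably many directions are tangent to $\partial\Omega$ on a set of positive length. After rotating the axes we may therefore assume that $\tau\cdot\xi\ne0$ a.e.\ for $\xi=e_1,e_2,e_1\pm e_2$. The map $x\mapsto\xi\cdot x$ then sends arc length to an absolutely continuous measure. By the Riemann--Lebesgue lemma, $e^{ik\xi\cdot x}\rightharpoonup0$ weakly-$*$ in $L^\infty(\partial\Omega)$ as $k\to\infty$.

Fix a real function $a\in C_c^\infty(\R^2)$. Let $\chi_k$ be cutoff functions equal to $1$ near $\partial\Omega$, supported within distance $k^{-1/2}$ of $\partial\Omega$, with $|\nabla\chi_k|\le Ck^{1/2}$. Identifying $\R^2$ with $\C$, put
\[
V_k=\frac{2a\chi_k}{k}\big(e^{ikx_1}+e^{ikx_2}\big).
\]
The matrices $\nabla V_k$ are uniformly bounded and tend to zero at every point of $\Omega$. On $\partial\Omega$,
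\[
\partial_\tau V_k=2ia\big(\tau_1e^{ikx_1}+\tau_2e^{ikx_2}\big)+O(1/k),\qquad
\beta_{V_k}^2=\tfrac12|\partial_\tau V_k|^2+\tfrac12\re\big[(\bar n\,\partial_\tau V_k)^2\big].
\]
Hence $\alpha_{V_k}\rightharpoonup0$ and $\frac12\beta_{V_k}^2\rightharpoonup a^2$. We use dominated convergence for the integrals over $\Omega$. For those over $\partial\Omega$ we use that the unit ball of $X$ is precompact in $L^2(\partial\Omega)$. This gives
\begin{equation}\label{limits}
\delta(V_k)\to0,\qquad R_{V_k}(u,u)\to-\lambda\int_{\partial\Omega}(a^2)^\circ u^2\,ds\quad(u\in E).
\end{equation}

The forms $B_{V_k}|_{E\times E}$ tend to zero, and finitely many of them form a basis of their span. Subtracting from $V_k$ a combination of the corresponding fields, with coefficients tending to zero, we can make $B_{V_k}$ vanish on $E\times E$. The corrections tend to zero in $C^1$, so \eqref{limits} still holds. Applying \eqref{criterion} with one large $k$, we have proved the following.

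\begin{prop}\label{second}
Let $\Omega\in\A_b$ have compact trace. Suppose that, for some $W$ and $a$, the quadratic form
\[
M_{W,a}(u)=B_W(u,u)-\lambda\int_{\partial\Omega}(a^2)^\circ u^2\,ds
\]
is positive definite on $E$. Then there is a smooth field $V$, supported in $\supp a$, such that $J(\Omega_t)>J(\Omega)$ for all small $t>0$.
\end{prop}

A separation argument, in the style of Nadirashvili \cite{Nad} and Fraser--Schoen \cite{FS}, now shows that a planar local maximizer satisfies the same conditions as a critical Riemannian metric. These are stronger than criticality among planar domains. For second variations among metrics, see \cite{Kar}.

\begin{prop}\label{conformal}
Let $\Omega$ be a local maximizer. There is a map $U=(u_1,\dots,u_m)$ by first eigenfunctions such that $|U|=1$ a.e.\ on $\partial\Omega$ and $\sum_i(\partial_zu_i)^2=0$ in $\Omega$.
\end{prop}

\begin{proof}
The forms $M_{W,a}$ with $a>0$ on $\partial\Omega$ make up a convex cone. By Proposition \ref{second}, it is disjoint from the open cone of positive definite forms on $E$. Separating the two cones, we find $u_1,\dots,u_m\in E$, not all zero, with $\sum_iM_{W,a}(u_i)\le0$ for all such $W$ and $a$. Normalize so that $\langle|U|^2\rangle=1$.

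Taking $W=0$ gives $\int a^2(|U|^2-1)\,ds\ge0$. Therefore $|U|\ge1$, and hence $|U|=1$, a.e.\ on $\partial\Omega$. All boundary terms in $\sum_iM_{W,a}(u_i)$ now vanish. With $\Theta=\sum_i(\partial_zu_i)^2\in L^1(\Omega)$, what remains is
\[
0\ge\sum_i\int_\Omega S_W\nabla u_i\cdot\nabla u_i\,dx=-8\re\int_\Omega\Theta\,\partial_{\bar z}W\,dx.
\]
Apply this to $\pm W$ and $\pm iW$. By Weyl's lemma, the extension of $\Theta$ by zero is an entire function. It has compact support, so it vanishes.
\end{proof}

\subsection{Singularities of maximizers}

Let $\Omega\in\A_b$ be a local maximizer, with $D,f,\rho,\mu$ as in Theorem \ref{smirnov}. We regard the map $U$ of Proposition \ref{conformal} as a map on $D$. By Corollary \ref{eigenmap}, $U$ is smooth up to the boundary and $\rho$ is smooth and positive. Put
\[
w=\log\frac{|\nabla U|}{\sqrt2\,\lambda},\qquad h=P[\log\rho\,ds].
\]
The function $w$ is subharmonic, because $|\nabla U|^2=4\sum_i|\partial_zu_i|^2$ and each $\partial_zu_i$ is holomorphic. Since $U$ is conformal and $\partial_nU=\lambda\rho U$, we have $w=\log\rho$ on $\partial D$. Thus $w\le h$ in $D$, with equality on the boundary.

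Near the unit circle $C_0$, conformality gives $w=\log(|\partial_\theta U|/(\lambda r))$. On $C_0$ we have $U\cdot\partial_\theta U=0$ and $\partial_r\partial_\theta U=\lambda\rho'U+\lambda\rho\,\partial_\theta U$. Consequently
\begin{equation}\label{normalder}
\partial_rh\le\partial_rw=\lambda\rho-1\qquad\text{on }C_0.
\end{equation}

For $v$ harmonic in $D$, the flux $\Phi(v)=\int_0^{2\pi}r\,\partial_rv\,d\theta$ is independent of $r$ for $r$ close to $1$. For such $r$, the curve $f(re^{i\theta})$ is simple and positively oriented. Its tangent $izf'(z)$ therefore turns exactly once, and $\arg f'$ has zero increment along it. This means that $\Phi(\log|f'|)=0$. From \eqref{factor} and \eqref{normalder} we get
\begin{equation}\label{flux}
\Phi(P[\mu])=\Phi(h)\le\lambda|\Gamma_0|-2\pi.
\end{equation}

Weinstock's test functions bound the right-hand side. Let $\psi$ map the interior of $\Gamma_0$ conformally onto $\D$. By the usual centre of mass argument \cite{Weinstock}, we can compose $\psi$ with an automorphism of $\D$ so that $\int_{\Gamma_0}\psi\,ds=0$. Then $\int_{\partial\Omega}|\psi-c|^2ds\ge|\Gamma_0|$ for every $c\in\C$. Testing with the real and imaginary parts of $\psi$ gives
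\begin{equation}\label{outer}
\lambda|\Gamma_0|\le2\operatorname{area}\psi(\Omega)\le2\pi,
\end{equation}
and the last inequality is strict if $b\ge2$.

Suppose that $b\ge2$. Then $\Phi(P[\mu])<0$. If $\mu$ vanished on all inner circles, the nonnegative harmonic function $P[\mu]$ would vanish on them. The divergence theorem would then give
\[
\Phi(P[\mu])=-\sum_{j\ge1}\int_{C_j}\partial_nP[\mu]\,ds\ge0,
\]
a contradiction. Hence $\mu(C_j)>0$ for some $j\ge1$.

Suppose next that $b=1$ and $\mu=0$. By \eqref{flux} and \eqref{outer}, equality holds everywhere in \eqref{normalder}. Hopf's lemma gives $w=h=\log|f'|$. Regarded again as a map on $\Omega$, $U$ therefore has constant $|\nabla U|$. Since $\Delta|\nabla U|^2=2|\nabla^2U|^2$, it is affine. It is also conformal, so $\{|U|=1\}$ is a circle, and $\Omega$ is a disk.

Finally, suppose that $\Omega\in\A_b$ satisfies $J(\Omega)=\Sigma_b$. By Lemma \ref{integrable} its weight is smooth, so it has compact trace, and it is a local maximizer. Together with Lemma \ref{dimension}, this proves our first main result.

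\begin{thm}\label{singular}
Let $\Omega\in\A_b$ be a local maximizer of $J$, or let $J(\Omega)=\Sigma_b$. If $\Omega$ is not a disk, then it is not a Smirnov domain and $\Sing(\Omega)$ has Hausdorff dimension one. If $b\ge2$, then $\Sing(\Omega)\cap\Gamma_j$ has dimension one for at least one inner curve $\Gamma_j$.
\end{thm}

\begin{corr}\label{lipschitz}
Disks are the only bounded Lipschitz planar domains that are local maximizers of $J$. For $b\ge2$, every $\Omega\in\A_b$ whose boundary is locally the graph of a continuous function satisfies $J(\Omega)<\Sigma_b$.
\end{corr}

\subsection{Existence of maximizers}

We now read \eqref{factor} in the opposite direction. Given $\rho$, we look for a measure $\mu$ for which this formula defines a single-valued and injective map $f$.

In this subsection $D$ is any bounded planar domain with smooth boundary, with outer curve $C_0$ and inner curves $C_1,\dots,C_{b-1}$. We use the standard estimates
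\begin{equation}\label{kernel}
|\nabla_z\partial_s^{\,j}P(z,\zeta)|\le C|z-\zeta|^{-2-j}\quad(j=0,1),\qquad\|\nabla P[a\,ds]\|_{L^\infty(D)}\le C\|a\|_{C^2},
\end{equation}
where $\partial_s$ is the arc length derivative in $\zeta$. The measures in the next lemma are those of Kahane \cite{Kahane}.

\begin{lemma}\label{kahane}
For every integer $N\ge1$ there is a positive measure $\omega_N$, supported on a compact set $K_N\subset\partial D$ of zero length, such that for all $a\in C^2(\partial D)$ and $z\in D$,
\begin{equation}\label{bloch}
\Big|\int a\,(ds-d\omega_N)\Big|\le\frac{C\|a\|_{C^1}}N,\qquad
\big|\nabla P[a\,(ds-\omega_N)](z)\big|\le\frac{C\|a\|_{C^2}}{N\,d(z)}.
\end{equation}
The constant $C$ depends only on $D$.
\end{lemma}

\begin{proof}
We treat each boundary curve separately and parametrize it at constant speed by $x\in\R/\mathbb Z$. Define integer-valued functions $m_l\ge0$, constant on the $4$-adic intervals of length $4^{-l}$, as follows. Start with $m_0=N$. On such an interval where $m_l>0$, obtain $m_{l+1}$ by adding $-1,1,1,-1$ on its four quarters. Where $m_l=0$, put $m_{l+1}=0$.

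The values of $m_l$ on adjacent intervals differ by at most $2$. This is clear for two quarters of the same interval. Across the common endpoint of two intervals, both values change by the map $m\mapsto\max(m-1,0)$, which does not increase differences.

The function $m_{l+1}-m_l$ is bounded by $1$ and has mean zero on each $4$-adic interval of length $4^{-l}$. Hence
\begin{equation}\label{increment}
\Big|\int g\,(m_{l+1}-m_l)\,dx\Big|\le4^{-l}\int|g'|\,dx\qquad(g\in C^1).
\end{equation}
The positive measures $N^{-1}m_l\,ds$ thus converge weakly to a measure $\omega_N$ satisfying the first estimate in \eqref{bloch}. It is supported on $K_N=\bigcap_l\supp m_l$. With respect to $dx$, the sequence $m_l$ is a simple random walk started at $N$ and stopped at $0$. This walk reaches $0$ almost surely, so $K_N$ has zero length.

For the second estimate assume $\|a\|_{C^2}\le1$. Let $x_0$ be a point of the curve nearest to $z$, at distance $\delta\ge d(z)$, and put $g(x)=a(x)\nabla_zP(z,x)$. By \eqref{kernel},
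\[
|g|\le\frac C{(\delta+|x-x_0|)^2},\qquad|g'|\le\frac C{(\delta+|x-x_0|)^3},\qquad\Big|\int g\,dx\Big|\le C.
\]
Let $q\ge0$ be the least integer with $4^{-q}\le\delta$. Up to the constant speed, $N\int g\,(d\omega_N-ds)$ equals
\[
\sum_{l\ge q}\int g\,(m_{l+1}-m_l)\,dx+\int g\,\big(m_q-m_q(x_0)\big)\,dx+\big(m_q(x_0)-N\big)\int g\,dx.
\]
By \eqref{increment}, the first term is bounded by $C4^{-q}\delta^{-2}\le C/\delta$. The third is bounded by $Cq\le C/\delta$. For the second, note that if $|x-x_0|\le4^{-l}$ with $l\le q$, then $|m_q(x)-m_q(x_0)|\le2+2(q-l)$. Thus
\[
|m_q(x)-m_q(x_0)|\le C\log(2+|x-x_0|/\delta),
\]
and the second term is also bounded by $C/\delta$.
\end{proof}

\begin{thm}\label{realization}
Let $\rho\in C^\infty(\partial D)$ satisfy $\rho\ge1$ on $C_0$ and $\rho>1$ on the inner curves. For all large $N$ there is an injective Lipschitz map $f_N:\overline D\to\C$, holomorphic in $D$ and smooth on $\overline D\setminus K_N$, such that
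\[
|f_N'|=\rho\quad\text{on }\partial D\setminus K_N.
\]
The maps $f_N$ converge uniformly to the identity. The domains $\Omega_N=f_N(D)$ belong to $\A_b$, their boundaries are smooth outside a compact set of zero length, and
\[
|\partial\Omega_N|=\int_{\partial D}\rho\,ds,\qquad\lambda_k(\Omega_N)=\lambda_k(D,\rho)\quad\text{for all }k.
\]
In particular, every smooth compact surface of genus zero with $b\ge1$ boundary components is Steklov isospectral to a domain in $\A_b$.
\end{thm}

\begin{proof}
\textit{Step 1: candidates for $\log|f_N'|$.} Choose a point $c_j$ in the $j$-th hole. For $\xi=(s_j,w_j)_j\in(\R\times\C)^{b-1}$ put
\[
h_\xi=\sum_{j=1}^{b-1}\Big(s_j\log|z-c_j|+\re\frac{w_j}{z-c_j}\Big)-v_\xi,
\]
where $v_\xi$ is harmonic in the whole interior of $C_0$ and is chosen so that $h_\xi=0$ on $C_0$. For small $\xi$, the function $a_\xi=\log\rho-h_\xi$ is nonnegative on $\partial D$. Define
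\begin{equation}\label{candidate}
h_{N,\xi}=P[\log\rho\,ds]-P[a_\xi\omega_N]=h_\xi+P[a_\xi(ds-\omega_N)].
\end{equation}
By the first expression, $h_{N,\xi}\le\max\log\rho$, and $h_{N,\xi}$ is smooth up to $\partial D\setminus K_N$ with boundary values $\log\rho$. By the second expression and Lemma \ref{kahane}, $h_{N,\xi}\to h_\xi$ locally uniformly in $D$, uniformly for small $\xi$, and
\begin{equation}\label{small}
\sup_D\,d\,|\nabla h_{N,\xi}|\le C(|\xi|+1/N).
\end{equation}

\textit{Step 2: the periods.} Let $\gamma_j\subset D$ be a smooth, positively oriented Jordan curve which surrounds only the $j$-th hole, and fix a starting point on it. For $h$ harmonic in $D$, let $g_j$ be the integral of $2\partial_zh\,dz$ along $\gamma_j$ from that point. Put
\[
\Pi(h)=\Big(\frac1{2\pi i}\int_{\gamma_j}2\partial_zh\,dz,\ \frac1{2\pi i}\int_{\gamma_j}e^{g_j}\,dz\Big)_{j=1}^{b-1}\in(\R\times\C)^{b-1}.
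\]
If $\Pi(h)=0$, then $h=\re g$ for a single-valued holomorphic function $g$, and $e^g$ has a single-valued primitive in $D$.

The map $\xi\mapsto\Pi(h_\xi)$ is smooth and vanishes at $0$. Its real components are the numbers $s_j$. When all $s_j$ vanish, its complex components are $w_j+O(|\xi|^2)$, by the residue theorem. Its differential at $0$ is therefore block triangular with identity blocks on the diagonal. So the map has degree one at $0$ on every small ball centred at the origin. The continuous maps $\xi\mapsto\Pi(h_{N,\xi})$ converge to it uniformly. Hence, for large $N$, they have zeros $\xi_N\to0$. For $b=1$ there are no periods and this step is not needed.

Write $h_{N,\xi_N}=\re g_N$ and $f_N'=e^{g_N}$, normalized so that $g_N(z_0)$ is real and $f_N(z_0)=z_0$ at a fixed point $z_0\in D$. Then $g_N\to0$ locally uniformly and $|f_N'|\le\max\rho$. The maps $f_N$ are thus uniformly Lipschitz on $\overline D$ and converge uniformly to the identity. By \eqref{small},
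\[
\eta_N=\sup_D\,d\,|g_N'|\to0.
\]

\textit{Step 3: injectivity.} We use a criterion of the type introduced by Martio and Sarvas \cite{MS}. As $D$ is smooth, there is a constant $A$ with the following property. Any two distinct points $z,z'\in\overline D$ are joined by a unit speed curve $\sigma:[-\ell,\ell]\to\overline D$ with
\[
2\ell\le A|z'-z|,\qquad d(\sigma(s))\ge(\ell-|s|)/A.
\]
Along this curve, $|g_N(\sigma(s))-g_N(\sigma(0))|\le A\eta_N\log\frac{\ell}{\ell-|s|}$. Since $|e^u-1|\le e^{|u|}-1$, we obtain, once $A\eta_N<1$,
\[
\Big|\frac{f_N(z')-f_N(z)}{f_N'(\sigma(0))}-(z'-z)\Big|
\le2\int_0^\ell\Big[\Big(\frac\ell{\ell-s}\Big)^{A\eta_N}-1\Big]ds
\le\frac{A^2\eta_N}{1-A\eta_N}\,|z'-z|.
\]
For large $N$ the coefficient on the right is less than $1$. Hence $f_N$ is injective on $\overline D$.

\textit{Step 4: the spectrum.} The boundary of $\Omega_N$ consists of the disjoint rectifiable Jordan curves $f_N(C_j)$. It is smooth outside $f_N(K_N)$, which has zero length because $f_N$ is Lipschitz. Thus $f_N$ carries $\rho\,ds$ to arc length, and composition with $f_N$ identifies the two variational problems.

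For the last assertion, represent the surface by a circle domain with a smooth positive weight. Dilating the domain by a factor $c$ and dividing the weight by $c$ does not change the spectrum. For small $c$ the new weight exceeds $1$.
\end{proof}

Now let $(D,\rho)$ be a maximizing pair given by Theorem \ref{surfaces}. For large $c$, Theorem \ref{realization} applies to the weight $c\rho$. It gives domains $\Omega_N$ with $J(\Omega_N)=J(D,c\rho)=\Sigma_b$. By Lemma \ref{integrable}, no domain in $\A_b$ has a larger value. These domains have perimeter $c\int\rho\,ds$ and diameter close to that of $D$, so letting $c\to\infty$ produces infinitely many similarity classes. The same argument applies to any smooth planar domain conformally equivalent to $D$, with the transplanted weight. We have proved our second main result.

\begin{thm}\label{existence}
For every $b\ge1$,
\[
\max_{\Omega\in\A_b}\lambda_1(\Omega)\,|\partial\Omega|=\Sigma_b.
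\]
The maximum is attained by infinitely many pairwise non-similar domains whose boundaries are smooth outside a compact set of zero length. Every smooth bounded planar domain that is conformally equivalent to a maximizing surface is a Hausdorff limit of such maximizers.
\end{thm}

\textbf{Remark:} On these maximizers the Steklov problem has its usual meaning. Since $f_N'$ is bounded, composition with $f_N$ identifies $H^1(\Omega_N)$ with $H^1(D)$. The trace map $H^1(\Omega_N)\to L^2(\partial\Omega_N)$ is therefore compact. The eigenfunctions are continuous on $\overline{\Omega_N}$ and satisfy $\partial_nu=\lambda u$ classically on the smooth part of the boundary. By Theorem \ref{singular}, for $b\ge2$ the exceptional set cannot have dimension less than one.

\subsection{The annulus case}

For $b=2$ the results become explicit. Recall the numbers $t_*$ and $\epsilon_*$ from Theorem \ref{surfaces}.

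\begin{corr}\label{annulus}
Every $\Omega\in\A_2$ satisfies $\lambda_1(\Omega)|\partial\Omega|\le4\pi/t_*$. Moreover:
\begin{enumerate}
\item Equality holds if and only if $\Omega=f(\Lambda_{\epsilon_*})$ for a conformal map $f$ such that $|zf'(z)|$ equals one constant almost everywhere on $\partial\Lambda_{\epsilon_*}$. In that case the singular points of the inner curve form a set of dimension one.
\item There are maximizers, arbitrarily close to $\Lambda_{\epsilon_*}$, whose outer curve is real analytic and whose inner curve is real analytic outside a compact set of zero length.
\item Among domains whose outer curve is the unit circle, the supremum of $J$ is still $4\pi/t_*$, but it is not attained.
\end{enumerate}
\end{corr}

\begin{proof}
For $b=2$ the circle domain can be chosen concentric. The inequality and part 1 follow from Lemma \ref{integrable} and Theorems \ref{surfaces} and \ref{singular}.

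For part 2, apply Theorem \ref{realization} to $D=\Lambda_{\epsilon_*}$ and $\rho=1/|z|$. Here $a_\xi=0$ on $C_0$. By \eqref{candidate}, $\log|zf_N'|$ vanishes on all of $C_0$ and on $C_1\setminus K_N$. By reflection, $f_N$ extends conformally across these sets.

These extensions converge to the identity in a fixed neighbourhood of $C_0$. Using a cutoff function, we find diffeomorphisms $\Psi_N$ of the plane which agree with $f_N$ on $C_0$ and converge to the identity in $C^1$. The domains $\Psi_N^{-1}(\Omega_N)$ have outer curve $\partial\D$, and $J(\Psi_N^{-1}(\Omega_N))\to4\pi/t_*$.

If a maximizer had outer curve $\partial\D$, the map $f$ of part 1, taken with $f(C_0)=\Gamma_0$, would send the unit circle onto itself at constant speed. It would then be a rotation. But for a rotation, $|zf'|$ takes different values on the two circles.
\end{proof}

We finish with the deformations considered in \cite{RQ}, which move only the inner circle. The first eigenspace of $\Lambda_\epsilon$ is spanned by $g(r)\cos\theta$ and $g(r)\sin\theta$, where $g(r)=r+c/r$ with $c>0$ \cite[Theorem 4.1]{Ftouhi}. The two boundary conditions read
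\[
\frac{1-c}{1+c}=\lambda,\qquad\frac{c-\epsilon^2}{c+\epsilon^2}=\lambda\epsilon.
\]
If $c\ge\epsilon$, they give $\lambda\epsilon\ge\frac{1-\epsilon}{1+\epsilon}\ge\lambda$, which is absurd. So $c<\epsilon$, which means that $0<g(\epsilon)<g(1)$.

Take $W=0$, and let $a$ equal $1$ near the inner circle and $0$ near the outer one. Then $\langle a^2\rangle=\epsilon/(1+\epsilon)$, and for $u=g(r)\cos(\theta-\theta_0)$,
\[
M_{0,a}(u)=\frac{\pi\lambda\epsilon}{1+\epsilon}\big(g(1)^2-g(\epsilon)^2\big)>0.
\]
Proposition \ref{second} gives the following.

\begin{corr}\label{unstable}
For every $\epsilon\in(0,1)$, including $\epsilon=\epsilon_0$, there is a smooth field $V$ vanishing near the unit circle such that $J((\mathrm{id}+tV)(\Lambda_\epsilon))>J(\Lambda_\epsilon)$ for all small $t>0$.
\end{corr}

\section{A Numerical Example and Discussion}

\subsection{Oscillating inner boundaries}

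The gain from an oscillating inner curve can already be seen in the computations of \cite[Section 4.3]{RQ}, where that curve is $r=\epsilon_0+a\cos k\theta$. The length integral is evaluated there without its square root, so the reported values use too small a perimeter.

For $k=50$ and $a=0.01$, the reported value $2\pi(1+\epsilon_0)\lambda_1\approx6.5698$ corresponds to $\lambda_1\approx0.912$. The length of the inner curve is at least the total variation of $r$, which is $4ak=2$. With this numerical eigenvalue,
\[
J\ge(2\pi+2)\lambda_1\approx7.55,
\]
well above $J(\Lambda_{\epsilon_0})\approx6.81$. This example is only an illustration and is not used in the proofs.

\subsection{Discussion}

Theorem \ref{realization} preserves the whole spectrum and the length of each boundary component. Hence any value of a function of these quantities that is attained by a smooth surface of genus zero is also attained by a planar domain.

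It also follows that every smooth planar domain is Steklov isospectral to domains with rectifiable boundary and arbitrarily small diameter. Some regularity assumption is thus necessary in inverse results such as that of Jin and Wang \cite{JW}, who showed that a round annulus is determined by its Steklov spectrum among smooth planar domains.

Two questions are not answered here. For $b\ge3$, Theorem \ref{singular} shows that at least one hole of a maximizer is singular, and we do not know whether all of them must be. Also, inequality \eqref{outer} is special to the first eigenvalue. We do not know whether a Lipschitz planar domain can be a local maximizer of $\lambda_k(\Omega)|\partial\Omega|$ for some $k\ge2$.

\end{document}
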